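\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\enc}{\mathfrak{M}}
\newcommand{\size}{\mathit{size}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\ar}{\mathit{ar}}
\newcommand{\spl}{\mathit{sp}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\best}{\mathit{best}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\Min}{\textup{\textsc{Min}}}

\title{Minimal Rewritings with Nested Macros in Linear Time,\\
and a Dichotomy for Definition Cost and Nesting Depth}
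\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of rewriting a finite set of terms with parameter-free macros so that the rewritten terms and the macro definitions are together as small as possible. Kindermann, George, Parsia and Sattler solved it in polynomial time for nested macros over alphabets without unary symbols. They left open the case of unary symbols and the case of macros without nesting. We settle both: with nesting, the problem is solvable in linear time over every alphabet, and without nesting it is NP-hard. These answers are part of a complete classification. Fix an alphabet, let $b$ be the least number $\geq 2$ of arguments that one of its symbols can take ($b=\infty$ if there is none), and charge $h$ units for each definition in addition to its body. With unrestricted nesting, the problem is solvable in linear time if $h\leq b-1$. With a fixed bound on the nesting depth, it is solvable in polynomial time if $b=\infty$. In every other case it is NP-hard to approximate within some constant factor greater than $1$. For unrestricted nesting and arbitrary $h$, we give a polynomial-time $(3+\ln(h+1))$-approximation.
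\end{abstract}

\section{Introduction}

Giving a name to a recurring expression is one of the simplest ways to shorten a program, a specification, or an ontology. But a name has to be defined, and its definition takes up space too. Whether a name is worth having can therefore depend on which other names are in use.

As an illustration, take the language of modal formulas
\[
\LL=\{\,q\land\neg p,\quad q\land\Box\neg p,\quad q\land\neg\Box\neg p,\quad q\lor\neg\Box\neg p\,\},
\]
which has $21$ symbols. Each of $\neg p$, $\Box\neg p$ and $\neg\Box\neg p$ is used in two different contexts. Suppose that a definition $m\mapsto t$ costs one unit more than $t$. Then introducing nested macros for all three expressions saves nothing, whereas the single macro $m\mapsto\Box\neg p$ brings the total down to $19$.

\citet{KGPS24} introduced the problem of finding a size-minimal rewriting of this kind. Their main theorem (Theorem~5.3) says that, if there are \emph{no unary symbols}, it is optimal to name every compound subterm that is used in two or more contexts. This gives a polynomial-time algorithm. They observed that the rule fails for unary symbols such as negation, as it does above, and left the complexity of the general problem open. They also asked whether the problem can be solved in polynomial time when macros may not be nested.

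We remove the restriction on the alphabet and reduce the running time to \emph{linear} (Corollary~\ref{cor:unit}). We then determine how far tractability extends when two features of the rewriting mechanism are varied. One is the \emph{overhead} $h$ charged for a definition, and the other is a bound $d$ on the \emph{nesting depth}. The original problem has $h=1$ and $d=\infty$. The alphabet turns out to matter only through the least number $b\geq2$ of arguments that one of its symbols can take. For every fixed alphabet, $h$ and $d$, Theorem~\ref{thm:main} gives the following picture, in which $N$ is the size of the input.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $d=\infty$ & $1\leq d<\infty$\\
\hline\hline
$b=\infty$ (only constants and unary symbols) & $O(N)$ & $O(N^{d+1})$\\
$b<\infty$ and $h\leq b-1$ & $O(N)$ & hard\\
$b<\infty$ and $h> b-1$ & hard & hard\\
\hline
\end{tabular}
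\end{center}

Here ``hard'' means NP-hard to approximate within some constant factor greater than $1$. So, over an alphabet with a binary symbol, the original problem lies exactly on the boundary of tractability: any increase in the overhead and any fixed bound on nesting make it hard. The case $d=1$ answers the second open question. For $d=\infty$, we also show that the optimum can always be approximated within a factor of $3+\ln(h+1)$ (Theorem~\ref{thm:approx}).

\section{Preliminaries}

We work with the terms of \citet{KGPS24}, which combine the three kinds of symbols found in the Web Ontology Language (OWL).

\begin{definition}[Alphabet, Terms, Language]
An \emph{alphabet} $\Sigma$ consists of ranked, unranked and mixed symbols. A \emph{ranked} symbol takes a fixed number of ordered arguments, and is a \emph{constant} if this number is $0$. An \emph{unranked} symbol takes any positive number of unordered arguments. A \emph{mixed} symbol takes a fixed number of ordered arguments followed by any number of unordered ones. We write $T(\Sigma)$ for the set of \emph{terms} over $\Sigma$, and identify terms that differ only by permutations of unordered arguments. A \emph{language} is a finite set $\LL\subseteq T(\Sigma)$.
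\end{definition}

All alphabets are assumed to contain a constant. We view terms as trees. The number of nodes of $t$ is $\size(t)$, and $\size(\LL)=\sum_{t\in\LL}\size(t)$. The number of arguments at the root of $t$ is $\ar(t)$, and $t$ is \emph{compound} if $\ar(t)\geq1$.

\begin{definition}[Branching Number]
The \emph{branching number} $b(\Sigma)$ is the least $n\geq 2$ such that some symbol of $\Sigma$ can take $n$ arguments. If there is no such $n$, then $b(\Sigma)=\infty$.
\end{definition}

Throughout, $N$ is the size of the input language. Running times refer to a word RAM, with symbols given as integers of magnitude $O(N)$. For a graph $G$, we write $\alpha(G)$ for the largest size of an independent set, ignoring directions if $G$ is directed.

\section{Macros and Encodings}

\subsection{Macros, Depth and Overhead}

\begin{definition}[Macro Definitions, Encoding, Depth]
Let $M$ be a finite set of new constants, called \emph{macros}. A \emph{set of macro definitions} $\MM$ assigns to each $m\in M$ a compound term $\MM(m)\in T(\Sigma\cup M)$, its \emph{body}, such that the relation ``occurs in the body of'' is acyclic. The \emph{expansion} $\MM^*(t)$ of a term $t$ is obtained by replacing macros with their bodies until none is left. An \emph{encoding} of $\LL$ is a pair $\enc=(\LL_M,\MM)$, where $\LL_M\subseteq T(\Sigma\cup M)$ is finite and $\{\MM^*(t)\mid t\in\LL_M\}=\LL$.

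A \emph{chain} is a sequence of macros in which each member after the first occurs in the body of its predecessor. The \emph{depth} of a macro is the largest number of members of a chain starting with it. An encoding has \emph{depth at most $d$} if all its macros do.
\end{definition}

Encodings of depth at most $1$ are those without nesting. \citet{KGPS24} call their macros \emph{1-step macros}.

\begin{definition}[Size with Overhead]
For a rational \emph{overhead} $h\geq0$, the \emph{size} of an encoding is
\[
\size_h(\LL_M,\MM)=\size(\LL_M)+\sum_{m\in M}\bigl(h+\size(\MM(m))\bigr).
\]
We abbreviate $H:=h+1$.
\end{definition}

The choice $h=0$ counts bodies only, and $h=1$ also counts the name being defined. The choice $h=2$ counts a definition at the size of the OWL axiom $\mathit{EquivalentClasses}(m,t)$.

\subsection{Computational Problems}

\begin{problem}[$\Min(\Sigma,h,d)$]
Let $\Sigma$ be an alphabet, $h\geq0$ a rational number, and $d\in\{1,2,\dots\}\cup\{\infty\}$. Given a language $\LL\subseteq T(\Sigma)$, find an encoding of $\LL$ of depth at most $d$ for which $\size_h$ is minimal.
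\end{problem}

We denote the minimal size by $\opt_d(\LL)$, leaving $h$ implicit. Problem~3 of \citet{KGPS24} is $\Min(\Sigma,1,\infty)$, and its variant without nesting is $\Min(\Sigma,1,1)$.

\section{Properties of Size-Minimal Encodings}\label{sec:properties}

Our first aim is to express the size of an encoding in terms of the distinct subterms of $\LL$.

\begin{definition}[Subterm Graph, Shared Terms]
The \emph{subterm graph} $D$ of $\LL$ is the directed acyclic multigraph whose vertex set $V$ consists of the compound subterms of terms in $\LL$. For each $u=f(t_1,\dots,t_n)\in V$ and each index $i$ with $t_i$ compound, it has an arc $u\to t_i$. The \emph{degree} $\deg(t)$ is the number of arcs entering $t$, plus $1$ if $t\in\LL$. A term is \emph{shared} if $\deg(t)\geq2$, and $\Sh$ is the set of shared terms.
\end{definition}

Every vertex has degree at least $1$. In the terminology of \citet{KGPS24}, the shared terms are the compound subterms that occur at least twice and are dominated by no other subterm. Paths are always directed. A path may consist of a single vertex, and parallel arcs give different paths.

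An encoding is \emph{trim} if each term of $\LL$ is the expansion of exactly one term of $\LL_M$ and every macro is used when $\LL_M$ is expanded. Deleting superfluous terms and macros makes any encoding trim without increasing its size or depth. The \emph{nodes} of an encoding are the nodes of the terms in $\LL_M$ and of the bodies. The \emph{value} of a node is the expansion of the subterm rooted there. A node \emph{spells out} $t$ if it has value $t$ and is not labelled with a macro. We write $\spl(t)$ for the number of such nodes.

\begin{lemma}[Counting Nodes]\label{lem:count}
In a trim encoding $\enc$ of $\LL$, we have $\spl(t)\geq1$ for all $t\in V$, and
\begin{equation}\label{eq:count}
\size_h(\enc)=|\LL|+H|M|+\sum_{t\in V}\spl(t)\,\ar(t).
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, we go through $V$ by decreasing size. Some node has value $t$, because $t$ is in $\LL$ or is an argument of a larger term, which is spelled out. If this node is labelled with a macro, then the root of the macro's body spells out $t$.

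By trimness, the value of each node is a subterm of a term in $\LL$. So each node is one of the $|\LL|$ roots in $\LL_M$, one of the $|M|$ roots of bodies, or one of the $\ar(t)$ children of a node that spells out some $t\in V$. Adding the overhead $h|M|$ gives~\eqref{eq:count}.
\end{proof}

For the rest of this section, nesting is unrestricted. In this case, the only decision to make is which terms get a name.

\begin{definition}[Canonical Encoding]
For $S\subseteq V$, take a macro $m_t$ for each $t\in S$. Define $\langle t\rangle=t$ for constants, $\langle t\rangle=m_t$ for $t\in S$, and $\langle f(t_1,\dots,t_n)\rangle=f(\langle t_1\rangle,\dots,\langle t_n\rangle)$ otherwise. The \emph{canonical encoding} $\enc_S$ consists of $\{\langle t\rangle\mid t\in\LL\}$ and the definitions $m_t\mapsto f(\langle t_1\rangle,\dots,\langle t_n\rangle)$ for $t=f(t_1,\dots,t_n)\in S$. We put $\cost(S)=\size_h(\enc_S)$.
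\end{definition}

\begin{lemma}[Canonical Encodings Suffice]\label{lem:canonical}
$\opt_\infty(\LL)=\min_{S\subseteq V}\cost(S)$.
\end{lemma}

\begin{proof}
Take a trim encoding, and let $S\subseteq V$ be the set of expansions of its macros. If $t\in V\setminus S$, then every node of value $t$ spells out $t$, and none of them is the root of a body. Hence
\begin{equation}\label{eq:rec}
\spl(t)=\mathbf{1}_{t\in\LL}+\sum_{u\to t}\spl(u)\qquad(t\in V\setminus S),
\end{equation}
where the sum is over arcs. The encoding $\enc_S$ is trim too. Its counts $\spl_S$ satisfy~\eqref{eq:rec}, and $\spl_S(t)=1\leq\spl(t)$ for $t\in S$. Induction by decreasing size gives $\spl_S\leq\spl$ on all of $V$. Since $|S|\leq|M|$, the claim follows from~\eqref{eq:count}.
\end{proof}

The next lemma solves the recurrence~\eqref{eq:rec}. It turns our problem into a covering problem, in which we pay $H$ for each chosen vertex and a penalty for each path that contains no chosen vertex. For a path $P$ in $D$ from $s$ to $t$, let
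\[
\wt(P)=(\deg(s)-1)\cdot\ar(t),\qquad\text{and let}\qquad B=|\LL|+\sum_{t\in V}\ar(t).
\]

\begin{lemma}[Path Formula]\label{lem:path}
For every $S\subseteq V$,
\begin{equation}\label{eq:path}
\cost(S)=B+H|S|+\sum_{P\text{ path in }D\text{ avoiding }S}\wt(P).
\end{equation}
In particular, the weights of all paths in $D$ add up to $N-B$.
\end{lemma}

\begin{proof}
Let $r(t)=\spl_S(t)-1$. Then $r(t)=0$ for $t\in S$. For $t\notin S$, equation~\eqref{eq:rec} reads $r(t)=\deg(t)-1+\sum_{u\to t}r(u)$. By induction, $r(t)$ is the sum of $\deg(s)-1$ over all paths that avoid $S$ and end in $t$, where $s$ denotes the first vertex of the path. Substituting this into~\eqref{eq:count} gives~\eqref{eq:path}. The last claim is the case $S=\emptyset$, for which $\cost(S)=N$.
\end{proof}

\begin{example}\label{ex:running}
The language of the introduction has $B=4+(4\cdot2+3)=15$. Its shared terms form the path $\neg\Box\neg p\to\Box\neg p\to\neg p$ in $D$. The six subpaths of this path have weight $1$, and all other paths have weight $0$. For $h=1$, we get $\cost(\emptyset)=15+6$, $\cost(\Sh)=15+3\cdot2$, and $\cost(\{\Box\neg p\})=15+2+2$.
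\end{example}

Only paths that start in a shared term have positive weight. This suggests contracting the unshared terms.

\begin{definition}[Fragments, Skeleton, Heavy and Light Terms]
The \emph{fragment} of $s\in\Sh$ is the set of end vertices of those paths that start in $s$ and contain no other shared term. Let $e(s)$ be the sum of $\ar(t)$ over all $t$ in this fragment. The \emph{skeleton} $K$ has vertex set $\Sh$, and it has one arc $s\to t$ for each arc of $D$ from the fragment of $s$ to $t\in\Sh$. A shared term $t$ is \emph{heavy} if $(\deg(t)-1)\,e(t)\geq H$, and \emph{light} otherwise. The subgraph of $K$ induced by the light terms is the \emph{light graph} $K^\circ$. A set $S\subseteq\Sh$ is \emph{admissible} if it contains all heavy terms.
\end{definition}

An unshared term has at most one incoming arc. So fragments are pairwise disjoint, and each member of the fragment of $s$ is reached from $s$ by a unique path within the fragment. Split a path of positive weight at its last shared vertex. This gives a bijection between such paths and the pairs consisting of a path $Q$ in $K$ and a member of the fragment of the last vertex of $Q$. For $S\subseteq\Sh$, the path formula therefore becomes
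\begin{equation}\label{eq:skeleton}
\cost(S)=B+H|S|+\sum_{Q\text{ path in }K\text{ avoiding }S}\bigl(\deg(\mathit{first}(Q))-1\bigr)\cdot e(\mathit{last}(Q)).
\end{equation}

The two exchange arguments in the next proof generalise Lemmas~A.4 and~A.3 of \citet{KGPS24}.

\begin{lemma}[Admissible Sets Suffice]\label{lem:admissible}
Some admissible set $S$ has $\cost(S)=\opt_\infty(\LL)$.
\end{lemma}

\begin{proof}
Start from a set $S$ of minimum cost, and suppose that $t\in S$ is unshared. If no arc enters $t$, then all paths through $t$ have weight $0$, and we delete $t$ from $S$. Otherwise there is a unique arc $u\to t$. Every path of positive weight through $t$ contains $u$, and we replace $S$ with $(S\setminus\{t\})\cup\{u\}$. By~\eqref{eq:path}, neither step increases the cost. Each step deletes a term or replaces it with a larger one, so we eventually reach $S\subseteq\Sh$.

Now suppose that a heavy term $t$ is missing from $S$. Adding it costs $H$ and removes from~\eqref{eq:skeleton} at least the one-vertex path $t$, which contributes $(\deg(t)-1)e(t)\geq H$. So all heavy terms can be added.
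\end{proof}

It remains to choose among the light terms. If $h=1$ and no subterm has exactly one argument, then there are no light terms, and we recover the theorem of \citet{KGPS24}. In general, the choice can amount to finding a maximum independent set. We will use this fact both for tractability and for hardness.

\begin{lemma}[Light Terms and Independent Sets]\label{lem:independent}
Let $e<H\leq2e$, and suppose that every light term $t$ has $\deg(t)=2$ and $e(t)=e$. Then
\[
\opt_\infty(\LL)=B+H|\Sh|-(H-e)\,\alpha(K^\circ).
\]
The optimum is attained by $\enc_{\Sh\setminus U}$ for every maximum independent set $U$ of $K^\circ$.
\end{lemma}

\begin{proof}
Let $S$ be admissible, and put $U=\Sh\setminus S$. Suppose that there is an arc $s\to t$ within $U$. Adding $t$ to $S$ costs $H$ and removes the paths $t$ and $s\to t$ from~\eqref{eq:skeleton}, which together contribute $2e\geq H$. So it suffices to consider independent sets $U$ of $K^\circ$. For these, only one-vertex paths avoid $S$, and $\cost(S)=B+H(|\Sh|-|U|)+e|U|$.
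\end{proof}

\section{Algorithms for Encodings}\label{sec:algorithms}

\subsection{Linear Time Algorithm for Small Overhead}

The subterm graph can be built in time $O(N)$ by standard techniques, also in the presence of unordered arguments (Lemma~\ref{lem:build} in the Appendix). The choice among the light terms is made easy by the following observation.

\begin{lemma}[The Light Graph is a Forest]\label{lem:forest}
If $h\leq b(\Sigma)-1$, then every light term has at most one outgoing arc in $K$.
\end{lemma}

\begin{proof}
A light term $t$ has $e(t)<H\leq b(\Sigma)$. Any term with more than one argument has at least $b(\Sigma)$ arguments. So every term in the fragment of $t$ has exactly one argument. The fragment is thus a single path, and at most one arc leaves it.
\end{proof}

\begin{theorem}\label{thm:linear}
If $h\leq b(\Sigma)-1$, then $\Min(\Sigma,h,\infty)$ can be solved in time $O(N)$. The hidden constant is independent of $\Sigma$ and $h$, provided that the numerator and denominator of $h$ fit into a machine word.
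\end{theorem}

\begin{proof}
We first build $D$. A traversal of $D$ yields the degrees, the fragments, the numbers $e(t)$ and the graph $K^\circ$. By Lemma~\ref{lem:admissible}, it suffices to minimise~\eqref{eq:skeleton} over admissible sets.

By Lemma~\ref{lem:forest}, each light term $t$ is the start of a unique maximal path $t=t_1\to\dots\to t_{\ell(t)}$ in $K^\circ$. Define
\[
\gamma(t,0)=H,\qquad \gamma(t,j)=(\deg(t)-1)\bigl(e(t_1)+\dots+e(t_j)\bigr)\quad\text{for }1\leq j\leq\ell(t).
\]
For an admissible set $S$, let $j_S(t)$ be the largest $j\in\{0,\dots,\ell(t)\}$ with $t_1,\dots,t_j\notin S$. A path in $K$ that avoids $S$ lies in $K^\circ$. Grouping these paths by their first vertex, we obtain
\[
\cost(S)=B+H\cdot|\{t\mid t\text{ heavy}\}|+\sum_{t\text{ light}}\gamma(t,j_S(t)).
\]
For a light term $s\in S$, we have $j_S(s)=0$. For a light term $s\notin S$, we have $j_S(s)=j_S(t)+1$ if $K^\circ$ has an arc $s\to t$, and $j_S(s)=1$ otherwise. Consequently, once $j_S(t)$ is fixed, the choices in the subtrees belonging to different predecessors of $t$ do not affect one another.

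Let $\best(t,j)$ be the least total contribution of $t$ and of all terms from which $t$ is reachable in $K^\circ$, given that $j_S(t)=j$. Then
\[
\best(t,j)=\gamma(t,j)+\sum_{s\to t\text{ in }K^\circ}\min\{\best(s,0),\ \best(s,j+1)\}\qquad(0\leq j\leq\ell(t)).
\]
The least total contribution of all light terms is the sum of $\min\{\best(t,0),\best(t,1)\}$ over those $t$ with $\ell(t)=1$. We fill in the table in topological order and recover an optimal $S$ by tracing back the minima.

The table has $\ell(t)+1$ entries for $t$, and the values $\gamma(t,j)$ are obtained as prefix sums. An arc $s\to t$ is inspected $\ell(t)+1=\ell(s)$ times. The time needed is therefore $O(\sum_t\ell(t))$. Now $\sum_t\ell(t)$ is the number of paths in $K^\circ$, and each of them contributes at least $1$ to $\cost(\emptyset)=N$ in~\eqref{eq:skeleton}. Hence $\sum_t\ell(t)\leq N$. Finally, $\enc_S$ has at most $\cost(S)\leq N$ nodes and can be written out in time $O(N)$.
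\end{proof}

Every alphabet has $b(\Sigma)\geq2$, so the original problem is always covered.

\begin{corollary}\label{cor:unit}
Let $h=1$ and $d=\infty$. Over every alphabet, with or without unary symbols, a size-minimal encoding of $\LL$ can be constructed in time $O(\size(\LL))$. Its size is $B+2|\Sh|-\alpha(K^\circ)$, and it suffices to name all shared terms outside a maximum independent set of the forest $K^\circ$.
\end{corollary}

\begin{proof}
The time bound is Theorem~\ref{thm:linear}. As $H=2$, a shared term is light exactly if $\deg(t)=2$ and $e(t)=1$. So Lemma~\ref{lem:independent} applies with $e=1$.
\end{proof}

In Example~\ref{ex:running}, all three shared terms are light. The two ends of their path form a maximum independent set, which confirms that $19$ is optimal.

\subsection{Polynomial Time Algorithm for Bounded Depth without Branching}

Under a depth bound, canonical encodings no longer suffice, since a body may have to pass over a macro that is too deep. If $b(\Sigma)=\infty$, however, the whole subterm graph is a forest. A dynamic programme can then keep track of the nearest macro of each depth. The proof is in the Appendix.

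\begin{theorem}\label{thm:monadic}
If $b(\Sigma)=\infty$, then $\Min(\Sigma,h,d)$ can be solved in time $O(N^{d+1})$ for every fixed $h\geq0$ and $d<\infty$.
\end{theorem}

\subsection{Approximation Algorithm for Arbitrary Overhead}

For large overhead, we apply randomised rounding with alteration \citep{RT87,Sri01} to the path formula. The usual analysis for covering problems would lose a factor of $O(\log N)$. We avoid the dependence on $N$ because the weight of a path bounds the number of ways of extending it by one arc.

\begin{theorem}\label{thm:approx}
Given $\LL$ and a rational $h\geq0$, one can compute in deterministic polynomial time an encoding of $\LL$, of unrestricted depth, whose size is at most $(3+\ln(h+1))\cdot\opt_\infty(\LL)$.
\end{theorem}

\begin{proof}
In this proof, ``path'' means a path in $D$ that starts in a shared term. These are the paths of positive weight. By Lemma~\ref{lem:path}, there are at most $N$ of them, so we can list them. Write $x(P)=\sum_{t\in P}x_t$, and compute an optimal solution of the linear programme
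\[
\text{minimise}\quad B+H\sum_{t\in V}x_t+\sum_P\wt(P)z_P
\qquad\text{subject to}\quad z_P+x(P)\geq1,\quad x,z\geq0.
\]
By Lemmas~\ref{lem:canonical} and~\ref{lem:path}, its value is at most $\opt_\infty(\LL)$.

Choose a rational $\lambda$ with $\max\{1,\ln H\}\leq\lambda\leq1+\ln H$, and put $\rho=\lambda+2$. Call $P$ \emph{long} if $x(P)\geq\lambda/\rho$, and \emph{short} otherwise. A short path has $z_P>2/\rho$. So the total weight $\Omega$ of the short paths satisfies $2\Omega\leq\rho\sum_P\wt(P)z_P$.

Call a long path \emph{critical} if all its proper prefixes are short. Every long path has a critical prefix, possibly itself. A critical path with at least two vertices extends a short path $P$ by one arc, and $P$ has at most $\ar(\mathit{last}(P))\leq\wt(P)$ such extensions. Hence at most $\Omega$ critical paths have two or more vertices.

Put each $t\in V$ into a set $S_0$ independently with probability $\min\{1,\rho x_t\}$. A long path avoids $S_0$ with probability at most $\exp(-\lambda)\leq1/H$. If it has only one vertex, this probability is $0$, because $\lambda\geq1$. Let $\mu$ be the number of critical paths that avoid $S_0$. Then
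\[
\mathbb{E}\bigl[H(|S_0|+\mu)\bigr]\leq\rho H\sum_t x_t+\Omega .
\]
This expectation can be computed exactly under any partial choice of $S_0$. The method of conditional expectations thus finds a set $S_0$ for which $H(|S_0|+\mu)$ obeys the same bound. Obtain $S$ by adding one vertex from each critical path that avoids $S_0$. Only short paths avoid $S$, so
\[
\cost(S)\leq B+\rho H\sum_t x_t+2\Omega\leq\rho\cdot\opt_\infty(\LL),
\]
and $\rho\leq3+\ln H$.
\end{proof}

\section{Hardness of Encodings}\label{sec:hardness}

We now show that all cases not covered by Theorems~\ref{thm:linear} and~\ref{thm:monadic} are hard. Fix $h$ and an alphabet with $b=b(\Sigma)<\infty$. Constants hidden in $O(\cdot)$ may depend on $b$, $h$ and $d$.

Our reductions use only one constant $a$ and one symbol $f$, which is always given $b$ arguments. We write
\[
[s,t]=f(s,t,a,\dots,a),\qquad g(t)=[t,a],\qquad c_i=g^i(a),
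\]
and call $c_0,c_1,\dots$ \emph{combs}. To tell terms apart, we only use that equal terms have equal multisets of arguments. So it does not matter whether $f$ is ranked, unranked or mixed. In particular, $g$ is injective, and a term with two compound arguments is not of the form $g(t)$.

We rely on the following known result \citep{BK99,CC06}. \emph{There is a constant $\eta>0$ such that, given a graph $G$ with $n$ vertices and maximum degree at most $3$, and a number $k$, it is NP-hard to distinguish $\alpha(G)\geq k$ from $\alpha(G)\leq k-\eta n$.}

\begin{definition}[Linear Reduction]
A \emph{linear reduction for depth $d$} is a polynomial-time algorithm with the following behaviour. Its input is a graph $G$ with $n$ vertices and maximum degree at most $3$, where $n$ exceeds some constant. It outputs a language $\LL$ over $f$ and $a$ that contains a compound term, and positive rationals $\sigma=n^{O(1)}$ and $C=O(\sigma n)$, such that
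\[
C-\sigma\alpha(G)\ \leq\ \opt_d(\LL)\ \leq\ C-\sigma\alpha(G)+\sigma .
\]
\end{definition}

\begin{lemma}\label{lem:gap}
If there is a linear reduction for depth $d$, then $\Min(\Sigma,h,d)$ is NP-hard to approximate within $1+\varepsilon$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a constant with $C\leq\kappa\sigma n$, and put $\varepsilon=\eta/(2\kappa)$. Let $y$ be the size of a $(1+\varepsilon)$-approximate solution. Since $\opt_d(\LL)\leq C$, the number $(C-y)/\sigma$ lies between $\alpha(G)-1-\eta n/2$ and $\alpha(G)$. For $n>2/\eta$, this separates the two cases above.
\end{proof}

\subsection{Large Overhead}

As soon as $h>b-1$, a light term can have two light successors. This is enough to make the light graph as complicated as we need.

\begin{lemma}[Reduction for Large Overhead]\label{lem:overhead}
If $h>b-1$, then there is a linear reduction for depth $\infty$.
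\end{lemma}

\begin{proof}
\emph{The graph.} Let $G$ have $n$ vertices and edge set $E$. Replace each edge $uv$ with a path $u,x,y,v$ through two new vertices. The resulting graph $G'$ has $n'\leq4n$ vertices and no $4$-cycle, and $\alpha(G')=\alpha(G)+|E|$ \citep{Pol74}.

We orient $G'$ as follows. At each old vertex, direct at most one incident edge inwards and at most two outwards. Then direct each middle edge $xy$ so that $x$ becomes a source or a sink. All in-degrees and out-degrees are at most $2$. No directed walk joins two old vertices, so the orientation is acyclic and its paths have at most five vertices. Number the vertices $1,\dots,n'$.

\emph{The language.} Let $q$ be the largest integer with $qb<H$, and put $e=qb$. Since $H>b$, we have $q\geq1$ and $e<H\leq e+b\leq2e$. Working backwards along the orientation, define
\[
k_v=[x_v,y_v],\qquad t_v=g^{q-1}(k_v).
\]
Here $x_v,y_v$ are the terms $t_u$ of the out-neighbours $u$ of $v$, with $c_v$ filling any places that remain. Let $r_1,\dots,r_p$ be a list that contains each $t_v$ exactly $2-\mathit{indeg}(v)$ times and each of $c_1,\dots,c_{n'}$ exactly $\lceil H\rceil$ times. Put $R_0=c_{n'+1}$, $R_i=[R_{i-1},r_i]$, and $\LL=\{R_p\}$. Paths in $G'$ have bounded length, so $\size(t_v)=O(n)$ and $\size(\LL)=O(n^2)$.

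\emph{Its subterms.} The compound subterms of $R_p$ are
\[
c_1,\dots,c_{n'+1};\qquad g^i(k_v)\quad(0\leq i<q,\ 1\leq v\leq n');\qquad R_1,\dots,R_p.
\]
We check that they are pairwise distinct. Each $k_v$, and each $R_i$ with $i\geq1$, has two compound arguments. So the second and third families contain no comb. Members of the third family contain $c_{n'+1}$, and members of the second do not. Within the first family and within the third, sizes differ. If $g^i(k_u)=g^j(k_v)$, then $i=j$ and $k_u=k_v$.

It remains to exclude $k_u=k_v$ for $u\neq v$. Take such a pair with $k_u$ as small as possible. If $c_u$ is an argument of $k_u$, then it is a compound comb among the arguments of $k_v$, which forces $u=v$. The same holds with $u$ and $v$ exchanged. So both vertices have two out-neighbours. By minimality, they have the same two. This gives a $4$-cycle, a contradiction.

\emph{Its optimum.} The combs $c_1,\dots,c_{n'}$ have degree at least $\lceil H\rceil+1$ and are therefore heavy. Each $t_v$ has degree $2$, and all other compound subterms have degree $1$. The fragment of $t_v$ is $\{g^i(k_v)\mid0\leq i<q\}$. So $e(t_v)=e$, the term $t_v$ is light, and $K^\circ$ is a copy of the oriented graph $G'$. Lemma~\ref{lem:independent} yields
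\[
\opt_\infty(\LL)=B+2n'H-(H-e)\bigl(\alpha(G)+|E|\bigr).
\]
As $B=1+b|V|=O(n)$, we can take $\sigma=H-e$ and $C=B+2n'H-\sigma|E|$.
\end{proof}

\subsection{Macros without Nesting}

Without nesting, the body of a macro is its full expansion. We construct one term per vertex so that leaving it unnamed saves a fixed amount, but only if the terms of its out-neighbours are named. Long combs make all other costs negligible, including the overhead.

\begin{lemma}[Reduction for Depth One]\label{lem:flat}
For every $h\geq0$, there is a linear reduction for depth $1$.
\end{lemma}

\begin{proof}
\emph{The language.} Let $G$ have vertices $1,\dots,n$. Colour $G$ greedily with four colours, and direct each edge from the higher colour to the lower. Paths then have at most four vertices. Put $W=n^3$ and $A=c_W$. For a vertex $v$ with out-neighbours $u_1,\dots,u_r$, define
\[
z_{v,0}=[A,c_v],\qquad z_{v,i}=[z_{v,i-1},t_{u_i}]\quad(1\leq i\leq r),\qquad k_v=z_{v,r},\qquad t_v=g^W(k_v).
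\]
Also define $p_v=2+p_{u_1}+\dots+p_{u_r}$, so that $2\leq p_v\leq80$. We set
\[
\LL=\{A\}\cup\{[t_v,c_i]\mid 1\leq v\leq n,\ 1\leq i\leq p_v-1\},\qquad
\sigma=bW,\qquad C=\sigma\Bigl(1+\sum_v p_v\Bigr).
\]
Induction along the orientation gives $\size(t_v)=p_v\sigma+O(n)$. So $\LL$ has polynomial size, and $C\leq81\sigma n$.

\emph{Upper bound.} Let $I$ be a maximum independent set. Introduce macros for $A$ and for all $t_v$ with $v\notin I$, with fully expanded bodies. The definition of $A$ costs $\sigma+O(1)$. For $v\notin I$, the definition of $t_v$ and the rewritten terms $[t_v,c_i]$ together cost $p_v\sigma+O(n)$. For $v\in I$, all out-neighbours of $v$ have macros, and so does $A$. Each of the $p_v-1$ terms $[t_v,c_i]$ can then be written with $\sigma+O(n)$ nodes. The total is $C-\sigma\alpha(G)+O(n^2)$, and the error term is at most $\sigma$ for large $n$.

\emph{Ownership.} Say that $v$ \emph{owns} the terms $z_{v,i}$, the terms $g^j(k_v)$ for $1\leq j\leq W$, and the terms $[t_v,c_i]$ for $1\leq i<p_v$. All of these contain $z_{v,0}$, so none is a comb. We claim that no term has two owners.

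Every subterm of a term owned by $v$ is a comb or is owned by a vertex reachable from $v$. Among the terms owned by a vertex $u$, only $z_{u,0}$ has nothing but combs as arguments, and the terms $z_{u,0}$ are pairwise distinct. Hence a term owned by $v$ contains $z_{u,0}$ only if $u$ is reachable from $v$. Two owners of one term would thus be reachable from each other, which proves the claim. In particular, the terms listed in $\LL$ are distinct.

\emph{Lower bound.} Consider any trim encoding of depth at most $1$. Each term of $\LL$ is rewritten by replacing some non-overlapping subterms with macros, and these subterms are the bodies of the macros. We divide the encoding into disjoint \emph{parts}. Part $0$ consists of the rewriting of $A$ and all bodies that are combs. Part $v$ consists of the rewritings of the terms $[t_v,c_i]$ and all bodies owned by $v$.

Fix $j\in\{1,\dots,W\}$. Call the terms $c_j$ and $s_v:=g^j(k_v)$, for $1\leq v\leq n$, \emph{marked}. Call a node \emph{marked} if it spells out a marked term. By induction, $s_v$ contains at least $p_v$ occurrences of marked terms: itself, the comb $c_j$ within the argument $A$ of $z_{v,0}$, and at least $p_u$ within $t_u$ for each out-neighbour $u$. Say that $v$ is \emph{covered} if some body owned by $v$ contains $s_v$. We count the marked nodes in each part.
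\begin{enumerate}
\item Part $0$ has at least one. Indeed, $c_j$ is spelled out in the rewriting of $A$ or in the body of a macro used there.
\item If $v$ is covered, then part $v$ has at least $p_v$, because bodies contain no macros.
\item If $v$ is not covered, then part $v$ has at least $p_v-1$. Indeed, all subterms on the way from the root of $[t_v,c_i]$ down to $s_v$ are owned by $v$ and contain $s_v$. None of them is a body, so $s_v$ is spelled out in each of the $p_v-1$ rewritings.
\item If neither $v$ nor some out-neighbour $u$ of $v$ is covered, then part $v$ has at least $p_v$. To see this, follow the way from the root of $[t_v,c_1]$ through the terms owned by $v$ to the argument $t_u$, and on to $s_u$. All subterms on this way contain $s_u$ and are owned by $v$ or by $u$. Those owned by $u$ are not bodies. So $s_u$ is spelled out in the rewriting of $[t_v,c_1]$ or in a body owned by $v$. This node is additional to those counted in item~3.
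\end{enumerate}
By items 2--4, each part $v$ has at least $p_v-1$ marked nodes, and the vertices whose parts have fewer than $p_v$ form an independent set. So there are at least $1+\sum_vp_v-\alpha(G)$ marked nodes in total.

Different values of $j$ mark different terms, and every marked node has $b$ children. Summing over $j$, the encoding has size at least $bW(1+\sum_vp_v-\alpha(G))=C-\sigma\alpha(G)$.
\end{proof}

\subsection{Bounded Nesting}

To pass from depth $d$ to depth $d+1$, we replace the constant $a$ with a term so large that one level of nesting has to be spent on it.

\begin{lemma}[Adding a Level]\label{lem:lift}
Let $1\leq d<\infty$, let $\LL$ be a language over $f$ and $a$ that contains a compound term, and let $Z$ be an integer with $bZ\geq\opt_d(\LL)+H$. Obtain $\hat\LL$ from $\LL$ by replacing every leaf with $X=c_Z$. Then
\[
\opt_{d+1}(\hat\LL)=\opt_d(\LL)+H+bZ.
\]
\end{lemma}

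\begin{proof}
``$\leq$'': In an optimal encoding of $\LL$, replace every leaf $a$ with a new macro whose body is $X$. The depth grows by at most $1$, and the size grows by $h+\size(X)=H+bZ$.

``$\geq$'': Write $\hat t$ for the result of the replacement in $t$. The map $t\mapsto\hat t$ is injective. The subterms in $\hat\LL$ are of two kinds. The \emph{small} ones are $c_0,\dots,c_Z$. The \emph{large} ones are the terms $\hat t$ for compound subterms $t$ in $\LL$, and each of them contains the large term $Y=f(X,\dots,X)$. Consider a trim encoding of $\hat\LL$ of depth at most $d+1$, and call its nodes and macros small or large according to their values.

Suppose first that some node spells out $Y$ and has no macro below it. Then the encoding has size at least $\size(Y)>2bZ\geq\opt_d(\LL)+H+bZ$, and we are done.

Otherwise, every node that spells out $Y$ has a macro below it, and this macro is small. By Lemma~\ref{lem:count}, $Y$ is spelled out somewhere, so a small macro exists. If the body of a large macro contains no large macro, then $Y$ is spelled out in this body, which therefore contains a small macro. So every chain of large macros extends to a chain that ends in a small macro. It follows that chains of large macros have at most $d$ members.

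Now delete the definitions of all small macros. Every small node that is a root in the rewritten language or a child of a large node has value $X$. Replace the subtree at each such node with the leaf $a$. The result is a trim encoding of $\LL$ of depth at most $d$, in which each compound $t$ is spelled out as often as $\hat t$ was before. We have removed at least one macro, and at least one node spelling out each of $c_1,\dots,c_Z$. By~\eqref{eq:count}, the size has dropped by at least $H+bZ$.
\end{proof}

We can now state the full classification.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix an alphabet $\Sigma$ containing a constant, a rational overhead $h\geq0$, and a depth bound $d\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item[(a)] If $d=\infty$ and $h\leq b(\Sigma)-1$, then $\Min(\Sigma,h,d)$ can be solved in time $O(N)$.
\item[(b)] If $d<\infty$ and $b(\Sigma)=\infty$, then $\Min(\Sigma,h,d)$ can be solved in time $O(N^{d+1})$.
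\item[(c)] In all other cases, there is an $\varepsilon>0$ such that $\Min(\Sigma,h,d)$ is NP-hard to approximate within $1+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) are Theorems~\ref{thm:linear} and~\ref{thm:monadic}. In the remaining cases $b(\Sigma)<\infty$, and by Lemma~\ref{lem:gap} we only need a linear reduction. For $d=\infty$, we have $h>b(\Sigma)-1$, and Lemma~\ref{lem:overhead} provides one.

For finite $d$, we use induction, starting from Lemma~\ref{lem:flat}. Let a linear reduction for depth $d$ output $(\LL,\sigma,C)$. Since $\opt_d(\LL)\leq C$, Lemma~\ref{lem:lift} applies with $Z=\lceil(C+H)/b\rceil$. This number is polynomially bounded, so $\hat\LL$ can be built in polynomial time. Moreover, $C\geq1$ implies $C+H+bZ=O(C)$. Outputting $(\hat\LL,\sigma,C+H+bZ)$ is therefore a linear reduction for depth $d+1$.
\end{proof}

\section{Related Work}

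The closest work is that of \citet{KGPS24}, from which we take the framework and both open questions. Their theorem concerns $h=1$, $d=\infty$ and alphabets without unary symbols. Macros without nesting were considered earlier in the thesis of \citet{Kin21}. The appendix of \citet{KGPS24} explains that the algorithm proposed there is only a heuristic. Theorem~\ref{thm:main} shows that no polynomial-time algorithm for this problem is exact unless $\mathrm{P}=\mathrm{NP}$. We know of no other work that answers either question.

Representing terms by the graph of their distinct subterms is classical \citep{DST80}. That representation shares every repeated subterm and charges nothing for doing so. Tree grammar compressors such as TreeRePair \citep{LMM13} do take the cost of rules into account: they compute how much a single rule saves and prune rules greedily. \citet{WZ25} apply this approach to proof terms. Our test for heavy terms is a local estimate of the same kind, while the path formula describes how all such savings interact.

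For strings, finding a smallest macro encoding or grammar is NP-hard \citep{SS82}. \citet{CLL05} proved hardness of approximation by a reduction from vertex cover in graphs of degree at most three. \citet{CFG16} proved NP-hardness over fixed alphabets, also for 1-level grammars, which are the analogue of macros without nesting. We follow this line of work in reducing from a graph problem of this kind. However, the reductions for strings exploit partially overlapping occurrences of substrings. Two occurrences of subterms are always nested or disjoint, so different constructions are needed here.

Several of our tools are borrowed. The dynamic programmes index their tables by the distance to the nearest chosen vertex, as is common in location problems on trees; see, e.g., \citet{LGI99}. Subdividing each edge twice is due to \citet{Pol74}, and the rounding method goes back to \citet{RT87} and \citet{Sri01}.

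\section{Conclusions and Outlook}

Size-minimal rewritings with nested parameter-free macros and unit overhead can be computed in linear time over any alphabet. In particular, axioms that involve negation need not be removed from an ontology before it is minimised. Over alphabets with a binary symbol, this tractability depends on both unrestricted nesting and an overhead of at most one, unless $\mathrm{P}=\mathrm{NP}$. So allowing nesting makes optimal refactoring easier.

Some questions remain. We do not know whether the approximation ratio for unrestricted nesting has to grow with $h$, or whether macros without nesting admit a constant-factor approximation. Our reductions produce arbitrary terms over the alphabet and do not impose the well-formedness rules of a particular language such as OWL. Finally, we have run no experiments. Lemma~\ref{lem:admissible} holds for every overhead and confines the difficulty to the light graph, so it would be useful to know how large the components of this graph are in real ontologies.

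\appendix
\section{Supplementary Material}

\subsection{Constructing the Subterm Graph}

The following construction combines the tree isomorphism test of \citet{AHU74} with multiset discrimination \citep{CP95}. We include it to cover all three kinds of symbols.

\begin{lemma}\label{lem:build}
The subterm graph of $\LL$ can be constructed in time $O(N)$.
\end{lemma}

\begin{proof}
It suffices to number the nodes of $\LL$ so that two nodes get the same number exactly if their subterms are equal. We process the nodes in rounds, by increasing height. The \emph{key} of a node lists its symbol, the numbers of its ordered arguments in their given order, and the numbers of its unordered arguments in increasing order. Nodes of the same height carry equal subterms exactly if their keys are equal.

To group the nodes of a round by key, we split them by the first entry, split each group by the second entry, and so on, setting aside the keys that have ended. All splits use one array of $O(N)$ buckets. We record which buckets a split touches and empty only those afterwards. A round thus takes time linear in the total length of its keys.

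We give the resulting classes the next unused numbers. Then we visit the nodes of the round in the order of their numbers and pass each number to the parent. Numbers increase from round to round, so every node receives the numbers of its unordered arguments already sorted. The total length of all keys is at most $2N$.
\end{proof}

\subsection{Details for Theorem~\ref{thm:monadic}}

\begin{proof}[Proof of Theorem~\ref{thm:monadic}]
Every $t\in V$ has a single argument, which we denote by $t^-$. Consider a function $\lev\colon V\to\{1,\dots,d\}\cup\{\infty\}$. For $0\leq i\leq d$, let $\delta_i(t)=0$ if $t$ is a constant or $\lev(t)\leq i$, and let $\delta_i(t)=1+\delta_i(t^-)$ otherwise. We claim that $\opt_d(\LL)$ is the minimum over all $\lev$ of
\begin{equation}\label{eq:levels}
\sum_{t\in\LL}\bigl(1+\delta_d(t)\bigr)+\sum_{t\in V,\ \lev(t)\leq d}\bigl(h+2+\delta_{\lev(t)-1}(t^-)\bigr).
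\end{equation}

Given $\lev$, introduce a macro for each term of finite level. Write the body of the macro for $t$ down to the first proper subterm that is a constant or has a level below $\lev(t)$. Write each term of $\LL$ down to the first subterm that is a constant or has finite level. This encoding has depth at most $d$ and size~\eqref{eq:levels}.

Conversely, given a trim encoding of depth at most $d$, let $\lev(t)$ be the least depth of a macro with expansion $t$, or $\infty$ if there is none. A term with expansion $s$ that uses only macros of depth at most $i$ has at least $1+\delta_i(s)$ nodes. Apply this to the rewritten terms of $\LL$, with $i=d$. Apply it also to the argument of the body of a shallowest macro for each $t$ of finite level, with $i=\lev(t)-1$. It follows that the size is at least~\eqref{eq:levels}, which proves the claim.

To minimise~\eqref{eq:levels}, let $\best(t,\delta)$ be the least total contribution of all terms of $V$ that contain $t$, including $t$ itself, given that $\delta=(\delta_0(t^-),\dots,\delta_d(t^-))$. Each vertex of $D$ has at most one outgoing arc, so
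\[
\best(t,\delta)=\min_{l\in\{1,\dots,d,\infty\}}\Bigl(\mathbf{1}_{t\in\LL}\,(1+\delta^{l}_d)+\beta_l+\sum_{u\to t}\best(u,\delta^{l})\Bigr).
\]
Here $\delta^l_i=0$ if $l\leq i$, and $\delta^l_i=\delta_i+1$ otherwise. Further, $\beta_l=h+2+\delta_{l-1}$ for finite $l$, and $\beta_\infty=0$. The optimum is the number of constants in $\LL$ plus the sum of $\best(t,(0,\dots,0))$ over all $t\in V$ for which $t^-$ is a constant.

The entry $\delta_0=\size(t)-2$ is determined by $t$, and the other $d$ entries lie between $0$ and $\delta_0$. So there are at most $N^d$ vectors per vertex. For fixed $d$, the table and an optimal encoding can be computed in time $O(N^{d+1})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aho et~al.(1974)]{AHU74}
Aho, A.~V.; Hopcroft, J.~E.; and Ullman, J.~D. 1974. \emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley.

\bibitem[Berman and Karpinski(1999)]{BK99}
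Berman, P.; and Karpinski, M. 1999. On Some Tighter Inapproximability Results. In \emph{Proc.\ ICALP}.

\bibitem[Cai and Paige(1995)]{CP95}
Cai, J.; and Paige, R. 1995. Using Multiset Discrimination to Solve Language Processing Problems without Hashing. \emph{Theoretical Computer Science}, 145.

\bibitem[Casel et~al.(2016)]{CFG16}
Casel, K.; Fernau, H.; Gaspers, S.; Gras, B.; and Schmid, M.~L. 2016. On the Complexity of Grammar-Based Compression over Fixed Alphabets. In \emph{Proc.\ ICALP}, 122:1--122:14.

\bibitem[Charikar et~al.(2005)]{CLL05}
Charikar, M.; Lehman, E.; Liu, D.; Panigrahy, R.; Prabhakaran, M.; Sahai, A.; and Shelat, A. 2005. The Smallest Grammar Problem. \emph{IEEE Transactions on Information Theory}, 51(7).

\bibitem[Chleb\'{\i}k and Chleb\'{\i}kov\'a(2006)]{CC06}
Chleb\'{\i}k, M.; and Chleb\'{\i}kov\'a, J. 2006. Complexity of Approximating Bounded Variants of Optimization Problems. \emph{Theoretical Computer Science}, 354(3).

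\bibitem[Downey et~al.(1980)]{DST80}
Downey, P.~J.; Sethi, R.; and Tarjan, R.~E. 1980. Variations on the Common Subexpression Problem. \emph{Journal of the ACM}, 27(4).

\bibitem[Kindermann(2021)]{Kin21}
Kindermann, C. 2021. PhD thesis, University of Manchester, Chapter~6.

\bibitem[Kindermann et~al.(2024)]{KGPS24}
Kindermann, C.; George, A.-M.; Parsia, B.; and Sattler, U. 2024. Minimal Macro-Based Rewritings of Formal Languages: Theory and Applications in Ontology Engineering (and beyond). In \emph{Proc.\ AAAI}. Numbering as in arXiv:2312.10857.

\bibitem[Li et~al.(1999)]{LGI99}
Li, B.; Golin, M.~J.; Italiano, G.~F.; Deng, X.; and Sohraby, K. 1999. On the Optimal Placement of Web Proxies in the Internet. In \emph{Proc.\ IEEE INFOCOM}.

\bibitem[Lohrey et~al.(2013)]{LMM13}
Lohrey, M.; Maneth, S.; and Mennicke, R. 2013. XML Tree Structure Compression Using RePair. \emph{Information Systems}, 38(8).

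\bibitem[Poljak(1974)]{Pol74}
Poljak, S. 1974. A Note on Stable Sets and Colorings of Graphs. \emph{Commentationes Mathematicae Universitatis Carolinae}, 15(2).

\bibitem[Raghavan and Thompson(1987)]{RT87}
Raghavan, P.; and Thompson, C.~D. 1987. Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. \emph{Combinatorica}, 7(4).

\bibitem[Srinivasan(2001)]{Sri01}
Srinivasan, A. 2001. New Approaches to Covering and Packing Problems. In \emph{Proc.\ SODA}.

\bibitem[Storer and Szymanski(1982)]{SS82}
Storer, J.~A.; and Szymanski, T.~G. 1982. Data Compression via Textual Substitution. \emph{Journal of the ACM}, 29(4).

\bibitem[Wernhard and Zombori(2025)]{WZ25}
Wernhard, C.; and Zombori, Z. 2025. Mathematical Knowledge Bases as Grammar-Compressed Proof Terms: Exploring Metamath Proof Structures. arXiv:2505.12305.

\end{thebibliography}

\end{document}
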